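# A Dimension-Free Fundamental Lemma for Descriptor Systems: Sharp Rates under a Resolvent Bound, with Application to Power and Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental lemma for uncontrollable descriptor systems requires an excitation order that grows with the degree of the minimal polynomial of the slow subsystem. In a large network, this degree is typically the number of dynamic states. This paper determines what a given excitation order achieves when the dimension is arbitrary. We consider regular systems of bounded index whose slow subsystem satisfies a resolvent bound outside a compact set $K$ with connected complement and positive capacity. The input and slow state are bounded along the record, the horizon is fixed, and the conditioning of the excitation is subexponential in its order. Controllability, observability and stability are not assumed. The optimal worst-case prediction error at excitation order $k$ is $e^{-\gamma k+o(k)}$, where $\gamma$ is the mean of the Green function of $K$ over the unit circle. With output noise of size $\varepsilon$, the best error over all orders is $\varepsilon^{\alpha+o(1)}$, where $\alpha$ is the harmonic measure of the part of the unit circle that $K$ leaves exposed. Both exponents are positive exactly when $K$ does not contain the unit disc. For bounded outputs, an online data-enabled predictive control (DeePC) scheme attains both prediction rates without knowing $K$, apart from an explicitly bounded number of probing steps. The results are applied to linearized power and water networks of any size.

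## 1. Introduction

Power and water networks combine storage dynamics with algebraic balance laws and are naturally modeled as descriptor systems [1]. Their size makes them hard to model, which motivates data-driven control. Yet the standard guarantees for data-driven control require an experiment whose length grows with that size.

Willems' fundamental lemma [2], on which DeePC [3] rests, represents the length-$L$ trajectories of a controllable system of dimension $n$ using excitation of order $n+L$. Yu et al. [4] removed controllability for trajectories that continue the recorded one, and replaced $n$ by the degree $\delta$ of the minimal polynomial. Schmitz et al. [5] treated R-controllable descriptor systems. Zhang et al. [6] combined these directions. They obtained the order $\delta+L+s-1$ for uncontrollable descriptor systems of index $s$ and applied online DeePC to power and water networks.

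However, $\delta$ equals the slow dimension whenever the slow eigenvalues are distinct. The order $n+L$ cannot be reduced if one input must give exact representations for all controllable systems [7], and the quantitative lemma of [8] also has an order that grows with $n$. An infinite-dimensional lemma for informative records appears in [9]. These results leave open how much excitation is needed for a prescribed accuracy when the dimension is large or unknown.

The closest dimension-free results come from online learning. Hazan, Singh and Zhang [10] proved regret bounds for symmetric transition matrices. Marsden and Hazan [11] filtered the output by monic Chebyshev polynomials and obtained dimension-free regret for marginally stable systems with eigenvalues near the real axis. We use their idea of replacing an annihilating polynomial by one that is small on the spectrum. Prediction of band-limited signals [12] is a classical case without inputs.

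This paper finds the exact threshold and the exact exponents. We assume a resolvent bound outside a set $K$, bounded inputs and slow states along the record, a fixed horizon, and subexponentially conditioned excitation.

1. We prove a fundamental lemma whose error bound is independent of the slow and fast dimensions (Theorem 1). Unstable spectra are allowed.
2. We prove a matching lower bound for all predictors (Theorem 2). Accuracy $\Delta$ from exact data requires, and is achieved by, excitation of order $(1+o(1))\log(1/\Delta)/\gamma(K)$. The optimal noise exponent is $\alpha(K)$. If $K$ contains the unit disc, no order suffices (Theorem 3).
3. We show that online DeePC with a growing Hankel matrix and occasional probing attains both prediction rates without knowing $K$ (Theorem 4).

The proofs use duality from optimal recovery [13], weighted potential theory [14,15], and the determinant argument for barycentric spanners [16]. Ho and Doyle [17] used a related representation by past data in model-free control.

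*Notation:* $\mathbb D$ is the closed unit disc, $\mathbb T$ is the unit circle, and $K_\eta=\{z:\operatorname{dist}(z,K)\le\eta\}$. For vectors, $\|\cdot\|$ is the maximum norm. For vectors and polynomials, $\|\cdot\|_1$ is the sum of the moduli of the entries or coefficients. The forward shift is $\sigma$. The vector $w_{[a,b]}$ stacks $w(a),\dots,w(b)$, and $H_j(w)$ is the Hankel matrix with $j$ block rows. We write $\log^+x=\max\{0,\log x\}$.

## 2. Preliminaries

Consider a regular descriptor system with $m\ge1$ inputs and $p\ge1$ outputs,

$$
Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)+v(t),\qquad \|v(t)\|\le\varepsilon, \tag{1}
$$

for $t=0,1,\dots$. Its nilpotency index is at most $s\ge1$. The quasi-Weierstrass form [1] gives matrices $F_i$ such that

$$
z_1(t+1)=A_1z_1(t)+B_1u(t),\qquad y(t)=C_1z_1(t)+\sum_{i=0}^{s-1}F_iu(t+i)+v(t). \tag{2}
$$

Here $z_1\in\mathbb R^q$ is the slow state. The sum contains the feedthrough and the noncausal fast subsystem.

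Throughout, $K\subset\mathbb C$ is compact and symmetric about the real axis, and has connected complement and positive logarithmic capacity.

**Definition 1 (System class).** Let $\kappa\ge1$. The class $\mathcal S(K,\kappa)$ consists of the systems (1), of any dimension, equipped with a norm $|\cdot|$ on $\mathbb C^q$, such that the spectrum of $A_1$ lies in $K$ and

$$
|(zI-A_1)^{-1}\xi|\le\frac{\kappa|\xi|}{\operatorname{dist}(z,K)},\qquad \|C_1\xi\|\le|\xi|\qquad(z\notin K,\ \xi\in\mathbb C^q). \tag{3}
$$

The second inequality only fixes the scale of the norm. In a Euclidean norm, the first holds with $\kappa=1$ if $A_1$ is normal with spectrum in $K$, or if its numerical range lies in $K$. No condition is imposed on $B_1$ or the $F_i$.

**Definition 2 (Excitation gain).** The input $u_{[0,T-1]}$ is *exciting of order $\ell$ with gain $G\ge1$* if every $w\in\mathbb R^{m\ell}$ equals $H_\ell(u_{[0,T-1]})g$ for some $g$ with $\|g\|_1\le G\|w\|$.

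Every persistently exciting input has a finite gain. The *impulse experiment* has length $T=(m+1)\ell-1$ and applies a unit impulse in channel $i$ at time $i\ell-1$, for $i=1,\dots,m$. Its Hankel matrix is a permutation matrix, so its gain is $m\ell$.

We recall three facts from potential theory [14]. Let $S$ be compact with $\operatorname{cap}S>0$, and let $\Omega_S$ be the unbounded component of its complement.

- **(P1)** The equilibrium measure $\mu_S$ is the unique probability measure on $S$ maximizing $\iint\log|z-w|\,d\mu\,d\mu$. The maximum is $\log\operatorname{cap}S$. This measure is carried by $\partial\Omega_S$ and equals the harmonic measure of $\Omega_S$ at infinity.
- **(P2)** The Green function $g_S(z)=\int\log|z-w|\,d\mu_S(w)-\log\operatorname{cap}S$ is nonnegative on $\mathbb C$, and is positive and harmonic in $\Omega_S$. It vanishes on $S$ outside a set of capacity zero, hence almost everywhere on $S\cap\mathbb T$.
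- **(P3)** If compact sets $S_j$ decrease to $S$, then $\operatorname{cap}S_j\to\operatorname{cap}S$ and $\mu_{S_j}\to\mu_S$ weakly. This follows from upper semicontinuity of the double integral and uniqueness in (P1).

**Definition 3 (Exponents).** Set

$$
\gamma(S)=\frac1{2\pi}\int_0^{2\pi}g_S(e^{i\theta})\,d\theta,\qquad \alpha(S)=1-\mu_{S\cup\mathbb D}(S).
$$

The mean of $\log|z-w|$ over $z\in\mathbb T$ is $\log^+|w|$. Therefore

$$
\gamma(S)=\int\log^+|w|\,d\mu_S(w)-\log\operatorname{cap}S. \tag{4}
$$

For $K\subset\mathbb D$, the exponents reduce to

$$
\gamma(K)=\log\frac1{\operatorname{cap}K},\qquad \alpha(K)=1-\frac{\operatorname{length}(K\cap\mathbb T)}{2\pi}. \tag{5}
$$

**Lemma 1.** *If $\mathbb D\subset K$, then $\gamma(K)=\alpha(K)=0$. Otherwise both are positive.*

**Proof:** The first statement follows from (P2) and the definitions. Suppose $\mathbb D\not\subset K$. Since $\mathbb C\setminus K$ is connected, it contains a path from infinity to $\mathbb D$. Let $z_0\in\mathbb T$ be the first point at which this path meets $\mathbb D$. Then $g_K>0$ near $z_0$, so $\gamma(K)>0$. An exterior half-neighborhood of $z_0$ lies in $\Omega_{K\cup\mathbb D}$. Its boundary arc on $\mathbb T$ avoids $K$ and has positive harmonic measure, so $\alpha(K)>0$. $\square$

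For a polynomial $f$ of degree $k$, define

$$
\|f\|_S=\max_{z\in S}\frac{|f(z)|}{\max\{1,|z|\}^k},\qquad 
\tau_k(S,\varepsilon)=\min_f\big(\|f\|_S+\varepsilon\|f\|_{\mathbb T}\big), \tag{6}
$$

where the minimum is over real monic polynomials of degree $k$. If $S\cup\mathbb T\subset\{|z|\le R\}$, projecting the zeros of $f$ onto that disc increases neither norm. Hence a minimizer exists with all zeros in that disc. Multiplication by $z$ shows that $\tau_k$ is nonincreasing in $k$. We also use

$$
\|f\|_{\mathbb T}\le\|f\|_1\le(k+1)\|f\|_{\mathbb T}.
$$

## 3. Extension of Willems' fundamental lemma to arbitrary dimension

The weight in (6) reflects the fact that stable modes can be estimated from the start of a window and unstable modes from its end. The next lemma makes this precise without spectral projections, whose norms need not be bounded over the class.

**Lemma 2.** *For each $\eta>0$ there is $M=M(K,\eta)$ such that every system in $\mathcal S(K,\kappa)$ and every polynomial $f$ of degree $k$ satisfy*

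$$
|f(A_1)\xi|\le(\kappa M+k)\,\|f\|_{K_\eta}\max_{0\le j\le k}|A_1^j\xi|\qquad(\xi\in\mathbb C^q).
$$

**Proof:** Choose a smooth $\varphi:\mathbb C\to[0,1]$ that is supported in $K_\eta$ and equals one near $K$. The Cauchy–Pompeiu formula gives

$$
f(A_1)\xi=-\frac1\pi\int_{\mathbb C}\bar\partial\varphi(z)\,f(z)\,(zI-A_1)^{-1}\xi\,d^2z,
$$

where $d^2z$ is area measure. In the region $|z|>1$, substitute

$$
(zI-A_1)^{-1}\xi=z^{-k}(zI-A_1)^{-1}A_1^k\xi+\sum_{j=0}^{k-1}z^{-j-1}A_1^j\xi.
$$

By (3), the region $|z|\le1$ and the first substituted term together contribute at most $\kappa M\|f\|_{K_\eta}\max\{|\xi|,|A_1^k\xi|\}$, where

$$
M=\frac1\pi\int\frac{|\bar\partial\varphi(z)|}{\operatorname{dist}(z,K)}\,d^2z<\infty.
$$

By Stokes' theorem, the remaining coefficient of $A_1^j\xi$ is

$$
-\frac1\pi\int_{|z|>1}\bar\partial\big(\varphi fz^{-j-1}\big)\,d^2z=\frac1{2\pi i}\oint_{\mathbb T}\varphi fz^{-j-1}\,dz.
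$$

Its modulus is at most $\|f\|_{K_\eta}$. Adding these $k$ terms proves the bound. $\square$

Fix a horizon $L\ge1$ and a past length $k\ge1$, and put $\ell=k+L+s-1$. For $T\ge\ell$, form

$$
U=H_\ell(u_{[0,T-1]}),\qquad \begin{bmatrix}Y_p\\Y_f\end{bmatrix}=H_{k+L}(y_{[0,T-s]}), \tag{7}
$$

where $Y_p$ has $k$ block rows. For a monic $f$ of degree $k$, let $\Phi_f$ map $k$ consecutive samples to the next $L$ samples of the recursion $f(\sigma)w=0$.

**Theorem 1 (Dimension-free fundamental lemma).** *Consider a trajectory of a system in $\mathcal S(K,\kappa)$. Let $t\ge T-s+1$, and suppose $|z_1(j)|\le Z$ for $0\le j<t+L$. Let $f$ be real and monic of degree $k$, with zeros in $|z|\le R$, where $R\ge1$. Suppose*

$$
|f(A_1)\xi|\le\rho\max_{0\le j\le k}|A_1^j\xi|\quad\text{for all }\xi,
$$

*and put $a=((k+1)R)^{L-1}$. If $Ug=u_{[t-k,t+L+s-2]}$ and $r=y_{[t-k,t-1]}-Y_pg$, then*

$$
\big\|y_{[t,t+L-1]}-Y_fg-\Phi_fr\big\|\le a(1+\|g\|_1)\big(\rho Z+\varepsilon\|f\|_1\big), \tag{8}
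$$

$$
\|\Phi_fr\|\le a\|f\|_1\|r\|. \tag{9}
$$

*In particular, suppose all inputs have norm at most one and $u_{[0,T-1]}$ is exciting of order $\ell$ with gain $G$. Choose $g$ as above with $\|g\|_1\le G$, and let $f$ be a minimizer for $\tau_k(K_\eta,\varepsilon)$ with zeros as in Section 2. Then the prediction $Y_fg+\Phi_fr$ has error at most*

$$
c\,k^LG\max\{1,Z\}\,\tau_k(K_\eta,\varepsilon), \tag{10}
$$

*where $c$ depends only on $K,\eta,\kappa,L$.*

**Proof:** We first record a bound for the recursion. Suppose a sequence $w$ vanishes at times $0,\dots,k-1$. Let $\lambda_1,\dots,\lambda_k$ be the zeros of $f$, and write $\prod_i(1-\lambda_i\zeta)^{-1}=\sum_i b_i\zeta^i$. Then

$$
w(k+j)=\sum_{i=0}^jb_i\,(f(\sigma)w)(j-i),\qquad \sum_{i<L}|b_i|\le\binom{k+L-1}{L-1}R^{L-1}\le a.
$$

Consequently,

$$
\|w_{[k,k+L-1]}\|\le a\max_{0\le j<L}\|(f(\sigma)w)(j)\|. \tag{11}
$$

Index the entries of $g$ from zero. For $0\le j<k+L$, define

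$$
\xi(j)=z_1(t-k+j)-\sum_i g_iz_1(i+j),\qquad d(j)=y(t-k+j)-\sum_i g_iy(i+j).
$$

The corresponding input difference is zero on all $\ell$ samples. By (2),

$$
\xi(j)=A_1^j\xi(0),\qquad |\xi(j)|\le(1+\|g\|_1)Z,\qquad \|d(j)-C_1\xi(j)\|\le(1+\|g\|_1)\varepsilon.
$$

Hence $\|(f(\sigma)d)(j)\|\le(1+\|g\|_1)(\rho Z+\varepsilon\|f\|_1)$ for $0\le j<L$.

The first $k$ samples of $d$ form $r$, and $f(\sigma)$ annihilates the sequence $(r,\Phi_fr)$. Applying (11) to $d-(r,\Phi_fr)$ proves (8). Applying it to $(0,\Phi_fr)$, whose filtered values are those of $-(r,0)$, proves (9). Finally, (10) follows from (8), Lemma 2 and $\|f\|_1\le(k+1)\|f\|_{\mathbb T}$. $\square$

**Remark 1.** If $f$ is the minimal polynomial of $A_1$, one may take $\rho=0$. For exact data, (8) is then an identity at the order $\delta+L+s-1$ appearing in [6].

**Remark 2.** With a fixed data matrix, the term $\Phi_fr$ cannot be dropped. Consider an Euler-discretized chain of more than $T$ tanks, initially at rest, with a pump at one end and a sensor at the other. Then $Y_p=Y_f=0$, although later outputs are nonzero. Section 5 removes this term by letting the data matrix grow.

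## 4. Optimal excitation order and noise sensitivity

Fix $K,\kappa,m,p,L,s$ and a sequence of gains satisfying

$$
G_k\ge m(k+L+s-1),\qquad \log G_k=o(k). \tag{12}
$$

**Definition 4 (Optimal error).** An *admissible instance* consists of a system in $\mathcal S(K,\kappa)$, a trajectory of (1), and times $T$ and $t\ge T-s+1$ such that:

- $\|u(j)\|\le1$ for all $j$, and $|z_1(j)|\le1$ for $0\le j<t+L$;
- $u_{[0,T-1]}$ is exciting of order $k+L+s-1$ with gain $G_k$.

A *predictor* is any function of $(T,u_{[0,t+L+s-2]},y_{[0,t-1]})$. Let $\mathcal E_k(\varepsilon)$ be the infimum, over predictors, of the worst error in predicting $y_{[t,t+L-1]}$ over admissible instances.

Predictors may be nonlinear, may use the entire record, and may depend on $K$ and $\varepsilon$.

**Theorem 2 (Converse).** *For all $k\ge1$ and $\varepsilon\ge0$,*

$$
\mathcal E_k(\varepsilon)\ge\tau_{k+L+s-1}(K,\varepsilon).
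$$

*The bound already holds for systems with $E=I$, a normal matrix $A$, and the Euclidean norm.*

**Proof:** Write $\tau=\tau_\ell(K,\varepsilon)$. On the real polynomials of degree at most $\ell$, use the norm $\|\cdot\|_K$ with the exponent in (6) fixed at $\ell$. Let $f_\ell$ denote the coefficient of $z^\ell$. By homogeneity,

$$
\tau|f_\ell|\le\|f\|_K+\varepsilon\|f\|_1.
$$

The Hahn–Banach theorem gives real linear functionals $\psi_1,\psi_2$ with

$$
\tau f_\ell=\psi_1(f)+\psi_2(f),\qquad |\psi_1(f)|\le\|f\|_K,\qquad |\psi_2(f)|\le\varepsilon\|f\|_1. \tag{13}
$$

The dual unit ball of $\|\cdot\|_K$ is the convex hull of the compact set of functionals

$$
f\mapsto\frac{\operatorname{Re}(\omega f(\lambda))}{\max\{1,|\lambda|\}^{\ell}},\qquad \lambda\in K,\quad|\omega|=1.
$$

Thus $\psi_1$ is a finite convex combination of these, with weights $\pi_i$ and parameters $(\lambda_i,\omega_i)$.

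Take one copy of $\mathbb C\cong\mathbb R^2$ for each $i$, and let $A_1$ act on it by multiplication by $\lambda_i$. This is a real normal matrix with spectrum in $K$. Define

$$
\xi_i=\frac{\sqrt{\pi_i}}{\max\{1,|\lambda_i|\}^{\ell}},\qquad C_1x=\operatorname{Re}\sum_i\sqrt{\pi_i}\,\omega_ix_i,
$$

and set any further outputs to zero. Then (3) holds, and

$$
|A_1^j\xi|\le1,\qquad C_1A_1^j\xi=\psi_1(z^j)\qquad(0\le j\le\ell).
$$

Set $z_1(0)=\xi$ and all $F_i=0$. Let the first column of $B_1$ be $-A_1^\ell\xi$, and let its other columns be zero. Apply the impulse experiment. Its first impulse, at time $\ell-1$, gives $z_1(\ell)=0$. Choose $v(j)=\psi_2(z^j)$ for $j<\ell$. By (13), these first $\ell$ measured outputs vanish.

Take $t>T$, and apply one further unit impulse in the first channel at time $t+L-2$. Set $v(t+L-1)=-\psi_2(z^\ell)$, and let all remaining inputs and noise samples be zero. This instance is admissible. Its output is zero before time $t+L-1$ and equals $-\tau$ at that time.

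Replacing $(C_1,v)$ by $(-C_1,-v)$ gives the same data and the final output $+\tau$. Every predictor errs by at least $\tau$ on one of the two instances. $\square$

Theorems 1 and 2 reduce the prediction problem to the extremal problem (6). The next lemma belongs to the theory of weighted Chebyshev polynomials [15]. We give a direct proof for the weights needed here.

**Lemma 3.** *The following statements hold.*

*(a) For every $k$ and every $\varepsilon>0$, $\tau_k(K,0)\ge e^{-k\gamma(K)}$ and $\tau_k(K,\varepsilon)\ge\varepsilon^{\alpha(K)}$.*

*(b) If $\gamma'<\gamma(K)$, there is $\eta>0$ such that $\tau_k(K_\eta,0)\le e^{-k\gamma'}$ for all large $k$.*

*(c) If $\alpha'<\alpha(K)$, there are $\eta,\beta>0$ such that $\tau_k(K_\eta,\varepsilon)\le\varepsilon^{\alpha'}$ for all small $\varepsilon>0$ and all $k\ge\beta^{-1}\log(1/\varepsilon)$.*

**Proof:** The proof is given in the appendix. $\square$

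**Theorem 3 (Threshold and sharp exponents).** *Under (12), the optimal error of Definition 4 has the following properties.*

*(i) For exact data,*

$$
\lim_{k\to\infty}-\frac1k\log\mathcal E_k(0)=\gamma(K).
$$

*(ii) For noisy data, $\mathcal E_k(\varepsilon)\ge\varepsilon^{\alpha(K)}$ for every $k$, and*

$$
\lim_{\varepsilon\downarrow0}\frac{\log\inf_k\mathcal E_k(\varepsilon)}{\log\varepsilon}=\alpha(K).
$$

*Each exponent below $\alpha(K)$ is attained with $k=O(\log(1/\varepsilon))$.*

*(iii) $\mathcal E_k(0)\to0$ if and only if $\mathbb D\not\subset K$. If $\mathbb D\subset K$, then $\mathcal E_k(0)\ge1$ for every $k$.*

**Proof:** For each fixed $\eta>0$, Theorems 1 and 2 give

$$
\tau_{k+L+s-1}(K,\varepsilon)\le\mathcal E_k(\varepsilon)\le c\,k^LG_k\,\tau_k(K_\eta,\varepsilon).
$$

The factor $c\,k^LG_k$ is $e^{o(k)}$. Statement (i) follows from Lemma 3(a,b). For $k=\lceil\beta^{-1}\log(1/\varepsilon)\rceil$, the same factor is $\varepsilon^{-o(1)}$, so (ii) follows from Lemma 3(a,c). Statement (iii) follows from (i), Lemma 1 and Lemma 3(a). $\square$

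**Remark 3.** The threshold does not require stability or small capacity. For $K=[-b,b]$ with $b>2$, every monic polynomial of degree $k$ has maximum modulus at least $(b/2)^k$ on $K$. An unweighted Chebyshev estimate therefore gives no decay. Nevertheless $\gamma(K)>0$, so bounded records, such as those collected under stabilizing feedback, can be predicted with exponentially small error.

**Remark 4.** Suppose $\gamma(K)>0$ and the data are exact. The impulse experiment gives error $\Delta$ with $(m+1+o(1))\log(1/\Delta)/\gamma(K)$ samples. Conversely, repeat the construction of Theorem 2 with $B_1=0$ and with $t+L-1$ in place of $\ell$. Whatever input is chosen, even adaptively, the worst-case error at time $t$ is at least $e^{-\gamma(K)(t+L-1)}$. The sample count is thus asymptotically optimal within the factor $m+1$.

## 5. Applications to DeePC of descriptor systems

The predictor of Theorem 1 uses $K$ to select $f$. We now show that the ordinary DeePC prediction $Y_fg$ attains the same rates without this information.

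Fix a tolerance $0<\varepsilon\le1$ that bounds the noise, and restrict all inputs to $[-1,1]^m$. Begin with a segment that is exciting of order $\ell$ with gain $G$. At each later decision time $t$, the controller knows $y_{[0,t-1]}$ and has committed to $u_{[0,t+s-2]}$, as (2) requires. It forms (7) from all these data, with $T=t+s-1$.

Put $\nu=m\ell+pk$. For a plan $\hat u\in\mathbb R^{mL}$ of the next $L$ uncommitted inputs, and for $b\ge1$, consider

$$
Ug=\begin{bmatrix}u_{[t-k,t+s-2]}\\\hat u\end{bmatrix},\qquad \|Y_pg-y_{[t-k,t-1]}\|\le2b\varepsilon,\qquad \|g\|_1\le2b\nu. \tag{14}
$$

The controller proceeds as follows.

1. Test (14) with $b=1$ for $\hat u=0$ and for each coordinate vector of $\mathbb R^{mL}$. These are $mL+1$ linear feasibility problems.
2. If a test fails, apply that plan for all $L$ steps. Call this a *probe*.
3. Otherwise, set $b=2mL+1$ and minimize a continuous cost $J(\hat u,Y_fg)$ subject to (14) and $\|\hat u\|\le1$. Apply the first input.

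**Theorem 4 (Online DeePC).** *Apply this controller to a system in $\mathcal S(K,\kappa)$.*

*(i) As long as the measured outputs are bounded by $\bar y\ge1$, the number of completed probes is at most*

$$
\nu\log_2\frac{\sqrt\nu\,G\bar y}{\varepsilon}.
$$

*(ii) In step 3, every plan with $\|\hat u\|\le1$ is feasible. For every feasible $(\hat u,g)$, the outputs produced by that plan satisfy*

$$
\|y_{[t,t+L-1]}-Y_fg\|\le c\,k^{L+1}\max\{1,Z\}\,\tau_k(K_\eta,\varepsilon). \tag{15}
$$

*Here $\eta>0$ is arbitrary, $Z$ bounds the slow state up to time $t+L-1$ under the plan, and $c$ depends only on $K,\eta,\kappa,m,p,L,s$.*

**Proof:** Let $V_t$ be the largest absolute determinant formed from $\nu$ columns of

$$
\begin{bmatrix}U&0\\Y_p&\varepsilon I_{pk}\end{bmatrix}.
$$

It is nondecreasing in $t$. Initially, $U$ has a right inverse whose columns have $1$-norm at most $G$. By multilinearity, some maximal minor of $U$ has modulus at least $G^{-m\ell}$. Together with Hadamard's inequality, this gives

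$$
G^{-m\ell}\varepsilon^{pk}\le V_t\le(\sqrt\nu\,\bar y)^\nu.
$$

Expand the vector $(u_{[t-k,t+s-2]},\hat u,y_{[t-k,t-1]})$ in a basis attaining $V_t$. If every coefficient has modulus at most two, then (14) is feasible with $b=1$. A failed test therefore has a coefficient of modulus greater than two. After the probe, this vector is a column of the data matrix. Cramer's rule gives $V_{t+L}>2V_t$, which proves (i).

Every plan with $\|\hat u\|\le1$ is an affine combination of the test plans whose absolute coefficients sum to at most $2mL+1$. The same combination of their solutions satisfies (14) with $b=2mL+1$.

Finally, use a minimizer $f$ for $\tau_k(K_\eta,\varepsilon)$ in (8) and (9). By Lemma 2 and (14), the prediction error is at most

$$
a\Big[(1+2b\nu)(\kappa M+k+1)\max\{1,Z\}+2b(k+1)\Big]\tau_k(K_\eta,\varepsilon).
$$

Since $a=O(k^{L-1})$ and $\nu=O(k)$, this proves (15). $\square$

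**Corollary 1.** *Start with the impulse experiment, and suppose the bounds $Z$ and $\bar y$ are fixed.*

*(a) For exact data, the tolerance $\varepsilon=k^{-k}$ gives error at most $e^{-\gamma(K)k+o(k)}$ in step 3, with $O(k^2\log k)$ probes in total.*

*(b) For noise level $\varepsilon\downarrow0$, the depth $k=\lceil\log^2(1/\varepsilon)\rceil$ gives error at most $\varepsilon^{\alpha(K)-o(1)}$ in step 3, with $O(\log^3(1/\varepsilon))$ probes in total.*

*Neither choice uses $K$, $\kappa$ or the state dimension.*

**Proof:** A minimizer for $\tau_k(K_\eta,0)$ with zeros in $|z|\le R$ shows that

$$
\tau_k(K_\eta,\varepsilon)\le\tau_k(K_\eta,0)+\varepsilon(1+R)^k.
$$

Part (a) now follows from Theorem 4 and Lemma 3(b). Part (b) follows from Theorem 4 and Lemma 3(c). $\square$

The two case studies below verify (3) for linearized networks of the types considered in [6]. The upper bounds apply to every such network. The lower bounds concern the whole class $\mathcal S(K,\kappa)$; we do not claim that its extremal systems are physical networks.

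### 5.1. Case Study 1: Frequency prediction in power networks

Consider a connected lossless grid with algebraic load buses. Eliminating those buses gives

$$
\mathsf M\ddot\theta+\mathsf D\dot\theta=-\mathcal L\theta+\mathsf Bu,
$$

where $\mathsf M\succ0$ and $\mathsf D\succeq0$ are diagonal and $\mathcal L$ is symmetric positive semidefinite. The outputs are generator frequencies. In the coordinates $(\mathsf M^{1/2}\dot\theta,\mathcal L^{1/2}\theta)$, the system matrix is

$$
F=\begin{bmatrix}-\mathsf M^{-1}\mathsf D&-W^\top\\W&0\end{bmatrix},\qquad W=\mathcal L^{1/2}\mathsf M^{-1/2}.
$$

Let $d$ bound the ratios $\mathsf D_{ii}/\mathsf M_{ii}$, and let $\bar\omega>0$ bound $\|W\|_2$, the largest undamped frequency. The numerical range of $F$ lies in $Q=[-d,0]+i[-\bar\omega,\bar\omega]$. We use the Euclidean norm divided by $\min_i\mathsf M_{ii}^{1/2}$.

Forward Euler discretization with step $h$, as used in [6], gives (3) with $K=1+hQ$ and $\kappa=1$. This set always extends outside the unit disc. Both exponents are nevertheless positive unless $hd\ge2$ and $h\bar\omega\ge1$ hold together.

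Zero-order-hold sampling with $h\bar\omega<\pi$ gives (3) with $K=\exp(hQ)$ and $\kappa=1+\sqrt2$. To see this, apply the Crouzeix–Palencia inequality $\|\phi(F)\|_2\le(1+\sqrt2)\max_Q|\phi|$, valid for $\phi$ holomorphic near $Q$ [18], to $\phi(w)=(z-e^{hw})^{-1}$. Without damping, $K$ is an arc of capacity $\sin(h\bar\omega/2)$, so

$$
\gamma(K)=-\log\sin\frac{h\bar\omega}{2},\qquad \alpha(K)=1-\frac{h\bar\omega}{\pi}.
$$

Both exponents tend to zero at the Nyquist limit.

### 5.2. Case Study 2: Pressure prediction in water networks

Consider a connected network of tanks, storage-free junctions and fixed-head reservoirs, joined by pipes with positive linearized conductances. The inputs are injected flows, and the outputs are head deviations. Eliminating the junctions gives

$$
\mathsf M\dot x=-\mathcal Lx+\mathsf Bu,
$$

where $\mathsf M$ is the diagonal matrix of tank areas and $\mathcal L$ is symmetric positive semidefinite.

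Under zero-order-hold sampling, $A_1=\exp(-h\mathsf M^{-1}\mathcal L)$ has spectrum in $[0,1]$. It is self-adjoint for the norm $|x|^2=x^*\mathsf Mx/\min_i\mathsf M_{ii}$. The maximum principle for junction heads gives $\|C_1x\|\le|x|$. For every such network and every step size, we may therefore take

$$
K=[0,1],\qquad \kappa=s=1,\qquad \gamma(K)=\log4,\qquad \alpha(K)=1.
$$

The monic Chebyshev polynomial of $[0,1]$ gives $\rho=2\cdot4^{-k}$ in Theorem 1. With three inputs, $L=1$ and $k=20$, the impulse experiment has 83 samples and gain 63. By (8), the one-step error is at most

$$
1.2\cdot10^{-10}Z+1.2\cdot10^{5}\varepsilon,
$$

regardless of the number of tanks and pipes. This polynomial is tuned for exact data. For appreciable noise, the minimizer in (6) balances the two terms.

## 6. Conclusion

Under a resolvent bound and along bounded records, the excitation needed to predict a descriptor system is governed by the position of $K$ relative to the unit circle. A dimension-free fundamental lemma holds exactly when $K$ does not contain the unit disc. Its optimal exponents are a mean of the Green function and a harmonic measure, and online DeePC attains both without knowing $K$. The guarantees concern finite-horizon prediction with measurement noise. Closed-loop stability requires further assumptions on the plant and the cost and is not asserted here.

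## Appendix: Proof of Lemma 3

**Part (a).** Let $f$ be monic of degree $k$, and let $S$ be compact with positive capacity. Applying $g_S\ge0$ at each zero of $f$ and using (4) gives

$$
\int\big(\log|f(z)|-k\log^+|z|\big)\,d\mu_S(z)\ge-k\gamma(S). \tag{16}
$$

Taking $S=K$ proves $\|f\|_K\ge e^{-k\gamma(K)}$.

Now take $S=K\cup\mathbb D$. By (P2), $\gamma(S)=0$. The measure $\mu_S$ has mass $1-\alpha(K)$ on $K$, and its remaining mass lies on $\mathbb T$. Write $\tau=\|f\|_K+\varepsilon\|f\|_{\mathbb T}$. Then (16) yields

$$
0\le(1-\alpha(K))\log\tau+\alpha(K)\log(\tau/\varepsilon).
$$

Thus $\tau\ge\varepsilon^{\alpha(K)}$.

**From subharmonic functions to polynomials.** Suppose $P$ is subharmonic on $\mathbb C$ and harmonic outside a compact set, and that

$$
P(z)=\log|z|+c_0+o(1)\ \ (z\to\infty),\qquad P\le\log^+|z|\ \text{ on }K_\eta,\qquad P\le\beta\ \text{ on }\mathbb T. \tag{17}
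$$

We claim that there are real monic polynomials $f_k$ of degree $k$ with

$$
\|f_k\|_{K_\eta}\le e^{-kc_0+o(k)},\qquad \|f_k\|_{\mathbb T}\le e^{k(\beta-c_0)+o(k)}. \tag{18}
$$

By the Riesz decomposition and the behavior at infinity, $P(z)-c_0=\int\log|z-w|\,d\mu(w)$ for a compactly supported probability measure $\mu$. Choose monic $f_k$ with zeros in its support, such that the normalized zero-counting measures converge weakly to $\mu$. Whenever $z_k\to z$,

$$
\limsup_{k\to\infty}\frac1k\log|f_k(z_k)|\le P(z)-c_0.
$$

Indeed, replace the logarithmic kernel by its continuous majorant $\max\{\log|z-w|,-j\}$, pass to the limit in $k$, and then let $j\to\infty$.

Apply this inequality along convergent subsequences of points attaining the two norms. Together with (17), it gives (18). Replacing $f_k(z)$ by $\tfrac12\big(f_k(z)+\overline{f_k(\bar z)}\big)$ makes the coefficients real and increases neither norm, because both sets are symmetric.

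**Part (b).** By (4) and (P3), we may choose $\eta$ with $\gamma(K_\eta)>\gamma'$. Put $S=K_\eta$. Every boundary point of $\Omega_S$ lies on a closed disc contained in $S$, so it is regular for the Dirichlet problem.

Let $V$ be the bounded harmonic function on $\Omega_S\cup\{\infty\}$ with boundary values $\log^+|z|$. Define

$$
P=\begin{cases}V+g_S&\text{on }\Omega_S,\\ \log^+|z|&\text{elsewhere.}\end{cases}
$$

This function is continuous. In $\Omega_S$, the function $\log^+|z|-V-g_S$ is bounded and subharmonic, with boundary values zero. Hence $P\ge\log^+|z|$ everywhere. Equality holds on $\partial\Omega_S$, so $P$ satisfies the submean inequality there as well. It is therefore subharmonic on $\mathbb C$.

By (P1) and (4), it satisfies (17), for some $\beta$, with

$$
c_0=V(\infty)-\log\operatorname{cap}S=\gamma(S)>\gamma'.
$$

The first inequality in (18) proves (b).

**Part (c).** For $\eta<\eta_0$,

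$$
\alpha(K_\eta)\ge\mu_{K_\eta\cup\mathbb D}(\mathbb C\setminus K_{\eta_0}).
$$

The set on the right is open. Using (P3) and then letting $\eta_0\downarrow0$ gives $\liminf_{\eta\downarrow0}\alpha(K_\eta)\ge\alpha(K)$. Choose $\eta$ with $\alpha_0:=\alpha(K_{2\eta})>\alpha'$.

Let $w(z)$ be the harmonic measure of $\mathbb T\setminus K_{2\eta}$ in $\Omega_{K_{2\eta}\cup\mathbb D}$, and extend it by zero to the rest of $\{|z|>1\}$. At boundary points with $|z|>1$, it tends to zero by the regularity noted above. Thus $w$ is subharmonic on $\{|z|>1\}$, takes values in $[0,1]$, vanishes at the points of $K_{2\eta}$ there, and has $w(\infty)=\alpha_0$.

Choose $r_0<1$ so close to one that $K_\eta/r_0\subset K_{2\eta}$, and choose $0<\beta<\log(1/r_0)$. Set

$$
P(z)=\begin{cases}\max\{0,\ \log|z|+\beta w(z/r_0)\},&|z|>r_0,\\0,&|z|\le r_0.\end{cases}
$$

By the choice of $\beta$, this function vanishes near $|z|=r_0$. It is therefore subharmonic on $\mathbb C$, and it is harmonic for large $|z|$. It equals $\log^+|z|$ on $K_\eta$, is at most $\beta$ on $\mathbb T$, and satisfies (17) with $c_0=\beta\alpha_0$.

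For $k=\lceil\beta^{-1}\log(1/\varepsilon)\rceil$, (18) gives

$$
\tau_k(K_\eta,\varepsilon)\le(1+\varepsilon e^{k\beta})\,e^{-k\beta\alpha_0+o(k)}=\varepsilon^{\alpha_0-o(1)}.
$$

This is at most $\varepsilon^{\alpha'}$ for small $\varepsilon$. Since $\tau_k$ is nonincreasing in $k$, (c) follows. $\square$
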